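# An arbitrarily small leak sustains cooperation without commitment in stochastic multiplicative growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multiplicative noise, sharing wealth is known to pay when agents are bound to their sharing rates forever. We remove this commitment. Agents choose bounded transfer rates at every instant and maximize the expected logarithm of their own wealth at a known final time $T$. Never sharing is then an equilibrium for every $T$. We prove that, for nondegenerate white noise, an arbitrarily small involuntary leak $\epsilon$ connecting the agents changes the outcome. In every Markov perfect equilibrium, every agent obtains the payoff of a central planner, up to a constant independent of $T$. This holds for any fixed group size, drifts, correlations, transfer network and proportional costs. For two agents who share without loss, and whose growth rates differ by less than the noise strength, we also find the critical horizon as $\epsilon\to0$. It is an explicit multiple of $\ln(1/\epsilon)$.

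*Introduction.—* An explanation of cooperation must say why an agent keeps contributing when she is free to stop [1]. Multiplicative growth offers a reason to contribute. Fluctuations lower the typical growth rate of wealth [2], and redistribution reduces them, so a group that shares can outgrow its isolated members [3,4].

Fant, Mazzarisi, Panizon and Grilli [5] showed that this advantage can also be an individual one. In their game, the best reply to an identical partner who shares is to share more. Two features of the game matter here. Each rate is fixed once and for all, so an agent who becomes rich cannot stop paying. Moreover, the payoff is the growth rate over an infinite time, which is the same for all agents as soon as all rates are positive. Their analytical results concern two agents. Larger groups and finite horizons were studied by simulation, again with fixed rates.

Without commitment, and with a known end, one expects cooperation to unravel. Nobody gives at the last moment, hence nobody gives just before, and so on. This is the standard prediction for public goods games with reinvested wealth [6], and free riding also persists in stochastic contribution games [7].

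In this Letter we show that this prediction is fragile. We assume that a fraction of wealth, however small, passes between the agents whatever they do. Backward induction then *forces* efficient behavior outside an endgame of bounded length, in every Markov perfect equilibrium. We prove this for any number of heterogeneous agents with logarithmic payoffs, bounded rates and nondegenerate white noise. For two sufficiently similar agents we compute the length of the endgame in the limit of a small leak. Complete proofs are in the Supplemental Material (SM).

*The game without commitment.—* The wealths of $G\ge2$ agents start at $x_i(0)=1$ and obey the Itô equation

$$dx_i=x_i(\mu_i\,dt+dB_i)+\sum_{j}x_j\,m_{ji}\,dt, \tag{1}$$

where $B$ is a Brownian motion with positive definite covariance $\Sigma$. An isolated agent grows at rate $g_i=\mu_i-\Sigma_{ii}/2$. We write $S=\sum_i x_i$ and $y_i=x_i/S$.

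At each instant, agent $j$ chooses the row $m_j=(m_{j1},\dots,m_{jG})$ from a nonempty compact convex set $\mathcal M_j\subset[-\bar m,\bar m]^G$. She can give but cannot take: $m_{ji}\ge0$ for $i\ne j$. Our main example is the *sharing game*

$$m_{ji}=a_j\quad(i\neq j),\qquad m_{jj}=-(G-1)a_j,\qquad a_j\in[\epsilon,A]. \tag{2}$$

This is the model of Ref. [5], with sharing rates $\alpha_j=Ga_j$ that can now be revised. Other sets $\mathcal M_j$ describe networks, gifts to chosen partners, transfers that are partly lost, and a pool that is multiplied before it is divided.

The game has a *leak* $\epsilon\in(0,1/3]$ if the links $j\to i$, $i\ne j$, on which $m_{ji}\ge\epsilon$ for every $m_j\in\mathcal M_j$ form a strongly connected graph on the agents. We set $L=\ln(1/\epsilon)$.

The payoff of agent $i$ is $U_i=\mathbb E\ln x_i(T)$. A *strategy* is a Borel rule that selects a row from the history of all wealths so far. It is *Markov* if it depends only on $t$ and on the current shares $y(t)$. These are the payoff-relevant variables in the sense of Ref. [8], because rescaling all wealths only adds a constant to the payoffs. By an *equilibrium* we mean a profile of Markov strategies from which no agent can profitably deviate, at any time and state, to any other strategy, Markov or not.

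Our benchmark is a planner who controls every agent. A *plan* is any progressively measurable choice of all the rows, and $W(T)$ is the supremum of $\mathbb E\ln S(T)$ over plans. Since $x_i\le S$, no arrangement gives any agent more than $W(T)$.

If we set $\epsilon=0$ in Eq. (2), total defection is an equilibrium for every $T$. Indeed, an agent who receives nothing has payoff $g_iT-(G-1)\,\mathbb E\int_0^T a_i\,dt$.

*Emergence of cooperation in every equilibrium.—* Any positive leak gives a different result.

**Theorem 1.** *Suppose the game (1) has a leak $\epsilon$. There is a constant $\kappa$, depending only on $G,\mu,\Sigma,\bar m$, such that the following hold for every $T$.*

*(a) An equilibrium exists.*

*(b) In every equilibrium and for every agent,*

$$W(T)-\epsilon^{-\kappa}\le U_i\le W(T). \tag{3}$$

*(c) Fix an equilibrium and $2\le s\le T$. If the whole group follows an arbitrary plan until time $T-s$ and the equilibrium afterwards, no agent gains more than $\epsilon^{-\kappa}\exp(-\epsilon^{\kappa}s)$.*

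By (b), the total cost of selfishness stays bounded as $T\to\infty$. By (c), an agent would gain almost nothing even if she could dictate everyone's actions until the endgame.

The proof rests on one observation. The difference between the expected payoffs of two agents is the expectation of $\ln(x_i/x_j)$ at time $T$. The leak and the noise make the wealth ratios forget their past, whatever Markov strategies are played. An early action therefore changes all payoffs by nearly the same amount. Because the actions enter Eq. (1) additively, the agents' separate optimality conditions then add up to the planner's optimality condition (SM S2).

For the sharing game, the resulting growth rate approaches that of the Kelly portfolio,

$$g_{\rm K}=\max\Big\{\mu\cdot\pi-\tfrac12\,\pi\cdot\Sigma\pi:\ \pi_i\ge0,\ \textstyle\sum_i\pi_i=1\Big\}.$$

**Corollary.** *For every $\delta>0$ there is $A_0$ with the following property. In the sharing game with $A\ge A_0$ and $0<\epsilon\le1/3$, every equilibrium satisfies $|U_i/T-g_{\rm K}|\le\delta$ for all $i$, once $T$ is large enough in terms of the parameters.*

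*Critical time horizon for two agents.—* Theorem 1 allows an endgame that lasts a power of $1/\epsilon$. For two agents the true length is much shorter. Define

$$\sigma^2=\tfrac12(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}),\qquad \gamma=\frac{g_1-g_2}{\sigma^2},\qquad T^*=\frac{2\ln(1/\epsilon)}{(1+|\gamma|)\,\sigma^2}. \tag{4}$$

We assume $|\gamma|<1$, the range in which Ref. [5] finds cooperation between committed agents.

**Theorem 2.** *Consider the sharing game with $G=2$, $|\gamma|<1$ and any fixed $A>0$. There are $C,\epsilon_0>0$, depending only on $\mu,\Sigma,A$, such that the following hold for $0<\epsilon\le\epsilon_0$. The planner's growth rate $\lambda=\lim_{T\to\infty}W(T)/T$ exists and is at least $\max(g_1,g_2)+1/C$. For every $T$ and every equilibrium:*

*(a) The payoffs satisfy*

$$\big|\,U_i-g_i\min(T,T^*)-\lambda\,(T-T^*)_+\big|\le C(\ln L)^2. \tag{5}$$

*(b) If $T\le T^*-C\ln L$, then with probability at least $1-1/L$ both agents use the minimal rate $\epsilon$ at almost all times.*

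The error in Eq. (5) is uniform in $T$ and small compared with $T^*$. The agents thus grow at the planner's rate until a time $T^*$ before the end, and at their isolated rates afterwards. This horizon belongs to the game without commitment. It is a different quantity from the one observed numerically for fixed rates in Ref. [5].

The following heuristic for $\gamma=0$ explains Eq. (4) and guides the proof. Suppose that at some date an agent can count on a fraction $e^{-\beta}$ of the total wealth. A time $s$ earlier, let her be richer than her partner by a factor $e^{\beta'}$. She will need the guarantee with probability about $\exp[-(\beta+\beta')^2/(4\sigma^2s)]$. When this exceeds her partner's share $e^{-\beta'}$, a unit of wealth is worth more to her in her partner's hands, and she gives. This happens at

$$\sigma^2s=\frac{(\beta+\beta')^2}{4\beta'}=2(\beta-\beta')+\frac{(\beta-3\beta')^2}{4\beta'}.$$

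Her gift guarantees the fraction $e^{-\beta'}$ to her partner, so the argument repeats with the roles exchanged. The leak starts the cascade at $\beta=L$. The fastest cascade divides $\beta$ by three at each step, and its durations add up to $2L/\sigma^2$.

*Discussion.—* The mechanism of Ref. [5] needs neither commitment nor an infinite horizon. With a leak, efficient behavior before the endgame is the only Markov equilibrium outcome, up to the errors in Theorem 1.

Several ideas from economics are related. Risk sharing without commitment is usually sustained by the threat of exclusion [9], or by self-enforcing contracts in a large population [10]. Our agents have no contracts and no record of past actions. Kreps, Milgrom, Roberts and Wilson [11] showed that a small perturbation can confine defection to a bounded endgame, in their case through reputation. Results in which all equilibria of a class are efficient are known for games of common interest [12] and for games with binding promises of transfers [13]. Closest in spirit is Becker's "rotten kid" theorem [14], where the transfers of an altruist make selfish recipients maximize total income. Here nobody is altruistic, and the common interest comes from the dynamics.

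Our theorems do not cover history-dependent equilibria, other utilities or colored noise. For $G>2$ we bound the loss only by a power of $1/\epsilon$, with an exponent that may grow with $G$. Whether the logarithmic law holds for larger groups remains open.

## Supplemental Material

The positive constants $c,C$ may change from line to line. They depend on $G,\mu,\Sigma,\bar m$ (in S3–S6, on $\mu,\Sigma,A$), but never on $\epsilon$, $T$ or the equilibrium. The constant $C_T$ may also depend on $T$. We write $\operatorname{osc}=\sup-\inf$.

### S1. Characterization and existence of equilibria

Let $q_i=\ln x_i$ and $R=\max_iq_i-\min_iq_i$. Under any plan,

$$dq_i=b_i\,dt+dB_i,\qquad b_i=g_i+\sum_jm_{ji}e^{q_j-q_i},\qquad d\ln S=\ell\,dt+y\cdot dB, \tag{6}$$

where $\ell=\mu\cdot y-\frac12y\cdot\Sigma y+\sum_{j,i}y_jm_{ji}$. Thus $-C\le b_i\le Ce^R$ and $|\ell|\le C$.

Each $q_i$ lies above a Brownian motion with constant drift and below $\ln S$. Hence $\sup_{t\le T}|q(t)|$ is at most $C|q(0)|$ plus a variable with Gaussian tails, uniformly over plans. In particular there is no explosion. Girsanov's theorem, applied up to the exit from large balls, gives a unique law for each strategy profile.

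Let $0<d\le1$ and $\Omega=\max_i\operatorname{osc}_{[t,t+1]}B_i$. For $s\in[t,t+1]$, variation of constants gives $x_j(s)\ge ce^{-\Omega}x_j(t)$. On a leaking link $j\to i$ it also gives $x_i(s)\ge c\epsilon e^{-\Omega}\int_t^sx_j$. Following a path of such links from the richest agent, we get

$$\min_ix_i(t+d)\ge c\,(\epsilon d)^{G-1}e^{-G\Omega}S(t). \tag{7}$$

Consequently, under any plan,

$$\mathbb E\big[e^{2R(t+1)}\mid\mathcal F_t\big]\le\epsilon^{-C}. \tag{8}$$

Let $\mathcal L=\frac12\sum\Sigma_{ik}\partial_i\partial_k+b\cdot\nabla$, with $b$ Borel and locally bounded. Solutions are understood in $W^{1,2}_{p,\rm loc}$ for all finite $p$, so their gradients are continuous. We use three standard facts.

**(F1)** [15] If $b$ and $F$ are bounded with compact support, then $\partial_tv+\mathcal Lv=-F$, $v(T)=0$, has a bounded solution. Itô's formula holds for functions in $W^{1,2}_{p,\rm loc}$ with $p$ large. Solutions of $\partial_tv+\mathcal Lv=0$ obey interior $W^{1,2}_p$ bounds in terms of local bounds on $v$ and $b$. By scaling, if $d\,|b|\le C$ on the cylinder $[t,t+d^2]\times\{|q'-q|\le d\}$, then $|\nabla v(t,q)|\le C'd^{-1}\operatorname{osc}v$, with the oscillation taken over that cylinder.

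**(F2)** Harnack's inequality [16]. A nonnegative solution of $\partial_tv+\mathcal Lv=0$ on $[t,t+2]\times\mathbb R^G$ satisfies $\inf_{|q|\le K}v(t,q)\ge c\,v(t+1,0)$. Here $c$ depends only on $K$, $\Sigma$ and a bound for $b$ on $|q|\le2K+1$.

**(F3)** Maximum principles [15,17]. On bounded open sets, the weak maximum principle holds for $W^{1,2}_{p,\rm loc}$ supersolutions of $\partial_\tau v-v''-bv'+kv=0$ with $b$ and $k\ge0$ bounded. A continuous nonnegative weak supersolution of $\partial_\tau w=(w'+bw)'$ on a rectangle that is initially positive stays positive away from the lateral sides.

For a Markov profile $m$, let $V_i(t,q)=\mathbb E_{t,q}\,q_i(T)$, so that $|V_i|\le C_T(1+|q|)$. Set $b=0$ outside a large ball, apply (F1) with $F=b_i$, and let the ball grow. The moment bounds above are uniform in this truncation, so $\partial_tV_i+\mathcal LV_i=0$. Continuing by $V_i=q_i$ and $b=0$ for $t>T$ makes the interior bounds valid up to $T$. Thus

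$$|\nabla_qV_i|\le C_T(1+|q|)e^R. \tag{9}$$

Let $m'$ be a plan and $\theta\le T$ a stopping time before which $q$ is bounded. Itô's formula gives

$$\mathbb E'\,V_i(\theta,q(\theta))-V_i(t,q)=\mathbb E'\int_t^\theta\sum_jx_j\,(m'_j-m_j)\cdot\nabla_xV_i\,ds. \tag{10}$$

On the left, the localization can be removed by dominated convergence.

**Lemma 1.** *A Markov profile is an equilibrium if and only if, for each $j$ and almost every $(t,q)$, the row $m_j$ maximizes $m_j\cdot\nabla_xV_j$ over $\mathcal M_j$.*

*Proof.* Apply Eq. (10) with $i=j$ when only $j$ deviates. If the condition holds, the integrand is nonpositive. If it fails, let $j$ switch to a Borel maximizer. The integrand is then nonnegative, and positive on a set of positive measure. The stopped law is equivalent to that of Brownian motion, so her gain is positive. ∎

*Proof of Theorem 1(a).* We use a standard fixed-point argument; see Ref. [18] for related existence results. The Markov profiles, modulo null sets, form a convex, metrizable, weak-* compact subset of $L^\infty$.

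Suppose $m^n\to m$ in this topology. By (F1), along a subsequence the values $V_i^n$ converge weakly in $W^{1,2}_{p,\rm loc}$, and locally uniformly together with their gradients. The limit solves the equation for $m$ and grows at most linearly. By Itô's formula it equals $V_i$.

Assign to $m$ the set of profiles whose $j$th row maximizes the scalar product with $\nabla_xV_j$ almost everywhere, for every $j$. This correspondence has nonempty convex values, and the convergence of gradients shows that its graph is closed. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium by Lemma 1. ∎

The same argument works with the profile frozen on a final time interval. Hence *every equilibrium is the final part of an equilibrium with any longer horizon.*

### S2. Alignment of interests

**Lemma 2.** *For any Markov profile, $D=V_i-V_j$ satisfies*

$$|\nabla_qD(t,q)|\le CL\,e^{R}\exp\big(-\epsilon^{C}(T-t)\big),\qquad t\le T-2. \tag{11}$$

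*Proof.* We first find constants $K,C_1$ such that, with $s_0=1+C_1L$, we have $\mathbb P(R(t+s_0)\le K)\ge\epsilon^C$ from every state at time $t$. By Eq. (8), we can choose $C_1$ so that $R(t+1)\le C_1L$ with probability at least $1/2$.

Let $\Phi=\ln\sum_ie^{q_i}+\ln\sum_ie^{-q_i}$, so that $R\le\Phi\le R+2\ln G$. Equation (6) gives $\mathcal L\Phi\le C$. Also $|\nabla\Phi|\le2$, and the coordinate of the richest agent shows that $|\nabla\Phi|\ge1/G-e^{-R}$.

From time $t+1$ on, add the bounded drift $-k\nabla\Phi$, with $k$ a large constant. Under the new law, $e^\Phi$ has drift at most $C-e^\Phi$. Starting from $R\le C_1L$, it therefore has expectation at most $C$ after a time $C_1L$. So $R\le K$ at that time with probability at least $1/2$, for a constant $K$. The Girsanov density has second moment at most $e^{CL}$. By Cauchy–Schwarz, the same event has probability at least $\epsilon^C$ under the original law, as claimed.

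The function $D$ is invariant under a common shift of the $q_i$, and $D(t,q(t))$ is a martingale. By Eq. (8), $|D|\le CL$ for $t\le T-1$.

Suppose $t+s_0+2\le T-1$. Rescale $D$ affinely so that its infimum and supremum at time $t+s_0+2$ are $0$ and $1$. Then $0\le D\le1$ at all earlier times. Replacing $D$ by $1-D$ if necessary, assume $D(t+s_0+1,0)\ge1/2$. By (F2), $D(t+s_0,\cdot)\ge c$ on $\{R\le K\}$. Hence $D(t,\cdot)\ge\epsilon^C$ everywhere.

The oscillation of $D$ thus shrinks by a factor $1-\epsilon^C$ over each backward step of length $s_0+2\le CL$. The gradient bound in (F1), with $d=e^{-R}$, gives Eq. (11). ∎

*Proof of Theorem 1(b,c).* Let $m$ be an equilibrium and $m'$ any plan. Lemma 1 gives $(m'_j-m_j)\cdot\nabla_xV_j\le0$ for every $j$. Therefore, for $t\le T-2$,

$$\sum_jx_j(m'_j-m_j)\cdot\nabla_xV_i\ \le\ \sum_jx_j(m'_j-m_j)\cdot\nabla_x(V_i-V_j)\ \le\ CL\,e^{2R}e^{-\epsilon^C(T-t)}.$$

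Starting from $q=0$, we have $\mathbb E'e^{2R(t)}\le\epsilon^{-C}$ at all times, by Eqs. (6) and (8). Integrating up to $T-s$ in Eq. (10) proves (c).

For (b), Eqs. (6) and (8) give $V_i(T-2,q)\ge\ln S-CL$ and $\mathbb E'\ln S(T-2)\ge\mathbb E'\ln S(T)-C$. Apply (c) with $s=2$, take the supremum over plans, and enlarge $\kappa$. If $T<2$, both $U_i$ and $W(T)$ are bounded by a constant. ∎

*Proof of the Corollary.* In the sharing game $\ell=\mu\cdot y-\frac12y\cdot\Sigma y\le g_{\rm K}$, so $W(T)\le g_{\rm K}T+\ln G$.

Choose $\pi$ with positive entries and $\ell(\pi)\ge g_{\rm K}-\delta/3$. Use the constant rates $a_j=a/\pi_j$ with $a\ge1$. Put $h_i=y_i/\pi_i$ and $\bar h=G^{-1}\sum_ih_i$. The bounded process $\sum_iy_i^2/\pi_i$ has drift

$$-2aG\sum_i(h_i-\bar h)^2+O(1),$$

where the last term is bounded independently of $a$. Since $\sum_i\pi_ih_i=1$, the time average of $\mathbb E|y-\pi|^2$ over $[0,T]$ is $O(1/a)$ for $T\ge1$. For $a$ large and $A\ge a/\min_j\pi_j$, it follows that $W(T)\ge(g_{\rm K}-2\delta/3)T$. Now apply Eq. (3). ∎

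### S3. Two agents: preliminary bounds and the planner

From now on we work in the setting of Theorem 2, with $\epsilon$ small. Rescale time so that $\sigma=1$, which changes $L$ only by a constant. Put

$$\pi_1=\frac{1+\gamma}2,\qquad\pi_2=\frac{1-\gamma}2,\qquad\text{so that}\qquad T^*=\frac{L}{\max_i\pi_i}.$$

Let $\tau=T-t$, $z=q_1-q_2$ and $y=y_1=1/(1+e^{-z})$. Primes on functions denote $z$-derivatives. By S1, we may assume that the equilibrium is defined for $0\le\tau\le\max(T,3L)$. The *mirror image* of a statement is obtained by exchanging the agents, which changes the signs of $z$ and $\gamma$.

We have $dz=b\,dt+\sqrt2\,d\mathcal W$, with $\mathcal W$ a standard Brownian motion, and

$$b=\gamma-a_1(1+e^z)+a_2(1+e^{-z}),\qquad \ell=g_2+\gamma y+y(1-y). \tag{12}$$

The function $\ell(z)$ increases strictly from $g_2$ to a maximum at $z_0=\ln(\pi_1/\pi_2)$ and then decreases strictly to $g_1$. Moreover, $|\ell-g_2|\le2y\le 2e^z$.

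Write $V_i=\ln S+g_i\tau+f_i(\tau,z)$ and $w_i=f_i'$. Then $f_i(0,z)=\ln y_i$ and $\partial_\tau f_i=f_i''+bf_i'+\ell-g_i$. For every stopping time $\theta\le\tau$,

$$f_i(\tau,z)=\mathbb E\Big[\int_0^\theta(\ell(z_t)-g_i)\,dt+f_i(\tau-\theta,z_\theta)\Big]. \tag{13}$$

After a change on a null set, Lemma 1 says

$$a_1=\begin{cases}\epsilon&\text{if }w_1>0,\\A&\text{if }w_1<0,\end{cases}\qquad a_2=\begin{cases}\epsilon&\text{if }w_2<0,\\A&\text{if }w_2>0.\end{cases} \tag{14}$$

The function $D=V_1-V_2$ is the expected final value of $z$. Running two copies of $z$ independently until they meet, and together afterwards, shows that $D'=w_1-w_2\ge0$.

Each $w_i$ is a weak solution of $\partial_\tau w=(w'+bw)'+\ell'$. On the open set $\{w_2<0\}$ we have $a_2=\epsilon$, while $a_1w_1=\min(\epsilon w_1,Aw_1)$ is a Lipschitz function of $w_1$. The chain rule and interior regularity for the heat equation give $w_1\in W^{1,2}_{p,\rm loc}$ on this set, with

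$$\mathcal Pw_1=\ell',\qquad \mathcal Pv:=\partial_\tau v-v''-bv'+(a_1e^z+\epsilon e^{-z})v. \tag{15}$$

Since $b\operatorname{sgn}z\le C$, the function $e^{C\tau}\cosh2z$ is a supersolution for $\mathcal P$. Adding a small multiple of it extends the weak maximum principle to unbounded open sets and to functions that are $o(e^{2|z|})$. By Eq. (9), this class contains $w_1$.

**Lemma 3 (a much poorer agent does not give).** *There is a constant $K$ such that $w_1>0$ for $z\le-K$ and $w_2<0$ for $z\ge K$. Everywhere, $w_1\ge-Ce^{-|z|}$ and $w_2\le Ce^{-|z|}$.*

*Proof.* Let $b_+$ be the drift for $(a_1,a_2)=(A,\epsilon)$ and $b_-$ the drift for $(\epsilon,A)$. Define

$$\rho_\pm(z)=\exp\int_0^zb_\pm,\qquad I(k)=\int_k^\infty(\ell(z)-\ell(k))\,\rho_+(z)\,dz.$$

Clearly $I(z_0)<0$. At $\epsilon=0$, monotone convergence gives $I(-\infty)=\int(\gamma y+y')\rho_+$. This is $+\infty$ if $A\ge1+\gamma$. Otherwise, integration by parts turns it into $A\int e^z\rho_+>0$. We can therefore fix $K>|z_0|$ such that $I(-K)>0$, and its mirror image, hold for all small $\epsilon\ge0$.

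Choose $k\in(-K,z_0)$ with $I(k)=0$. Put $N=0$ for $z\le k$, and for $z\ge k$ put

$$N(z)=\frac1{\rho_+(z)}\int_k^z(\ell-\ell(k))\rho_+=\frac1{\rho_+(z)}\int_z^\infty(\ell(k)-\ell)\rho_+.$$

The function $\ell-\ell(k)$ changes sign once on $(k,\infty)$, from positive to negative, so $N\ge0$. The second expression gives $N\le Ce^{-|z|}$. For $z\ge k$ we have $N'+b_+N=\ell-\ell(k)$. In particular $N(k)=N'(k)=0$, and $N'$ is locally Lipschitz.

On $\{w_1<0\}$ we have $w_2<0$ and $b=b_+$. There

$$\mathcal P(w_1+N)=\ell'\,\mathbf 1_{z<k}\ge0.$$

Since $w_1$ is initially positive, it vanishes on the parabolic boundary of this set. Hence $w_1\ge-N$.

For $z<k$, the function $w_1$ is thus a nonnegative weak supersolution of $\partial_\tau w=(w'+bw)'$. It is positive by (F3). The statements about $w_2$ are the mirror image. ∎

**Lemma 4 (the planner).** *There are $k^*\in(-K,K)$ and $\lambda\ge\max_ig_i+c$ with the following properties. Let $b^*$ equal $b_-$ for $z<k^*$ and $b_+$ for $z>k^*$, and let $\rho^*\propto\exp\int b^*$ be its stationary probability density. Then $\int\ell\rho^*=\lambda$. There is a function $w^*$ such that, under any plan and from any state,*

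$$\mathbb E\int_0^s\ell\,dt=\lambda s-\mathbb E\int_0^s(b^*-b)\,w^*\,dt+O(1). \tag{16}$$

*The integrand $(b^*-b)w^*$ is nonnegative. It is at least $c(A-a_1)$ for $z\ge C$, and at least $c(A-a_2)$ for $z\le-C$.*

*Proof.* Let $\lambda_+(k)$ be the $\rho_+$-weighted mean of $\ell$ over $z>k$, and $\lambda_-(k)$ the $\rho_-$-weighted mean over $z<k$. Our choice of $K$ gives $\lambda_+(-K)>\ell(-K)>\lambda_-(-K)$, and the order is reversed at $K$. So the two means have a common value $\lambda$ at some $k^*$.

Define $w^*$ by $w^*\rho^*=\int_{-\infty}^z(\lambda-\ell)\rho^*$. This integral vanishes at $-\infty$, $k^*$ and $+\infty$. Hence $\lambda-\ell$ changes sign on each side of $k^*$. Since $\ell$ is unimodal, its signs are $+,-,+$. It follows that $\lambda>\max_ig_i$ and that $w^*$ has the sign of $k^*-z$.

This reasoning also applies at $\epsilon=0$ to any limit point of $(k^*,\lambda)$. Therefore $\lambda\ge\max_ig_i+c$ uniformly for small $\epsilon$. The defining integral now gives $|w^*|\le Ce^{-|z|}$ everywhere, and $|w^*|\ge ce^{-|z|}$ for $|z|\ge C$.

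We have $(w^*)'+b^*w^*+\ell=\lambda$. Itô's formula for a bounded primitive of $w^*$ gives Eq. (16). The last claims follow from $b_+\le b\le b_-$ and Eq. (12). ∎

In particular $W(T)=\lambda T+O(1)$, which proves the assertions about $\lambda$ in Theorem 2.

### S4. Absence of gifts in the endgame

Define

$$r(\tau)=\frac{L-2\ln L}{\max_i\pi_i}-\Big(1+\frac1L\Big)\tau,$$

and let $\tau_-$ solve $r(\tau_-)=2\ln L/\min_i\pi_i$. Then $\tau_-=T^*-O(\ln L)$, and $r(\tau)=T^*-\tau-O(\ln L)$ on $[0,\tau_-]$.

**Lemma 5.** *For $\tau\le\tau_-$, we have $w_1>0$ on $z\le\pi_1r(\tau)$ and $w_2<0$ on $z\ge-\pi_2r(\tau)$. With $\nu=\pi_1+\pi_2/(2L)$,*

$$p:=1-y-w_1\ \le\ \bar p:=e^{-\nu(z+\pi_2r(\tau))}\qquad\text{for }z\ge-\pi_2r(\tau). \tag{17}$$

*Proof.* Suppose that both sign conditions hold for $\tau<\tau_1$, where $\tau_1\le\tau_-$. In the region $\tau<\tau_1$, $z>-\pi_2r$, Eq. (15) applies. Direct calculation gives $\mathcal Pp=\epsilon e^{-z}$ and

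$$\frac{\mathcal P\bar p}{\bar p}\ \ge\ \frac{\nu\pi_2}{2L}+a_1\big[(1-\nu)e^z-\nu\big]\ \ge\ \frac{\nu\pi_2}{2L}-\epsilon.$$

The last step uses that $a_1=\epsilon$ for $z\le\pi_1r$, while the bracket is positive for larger $z$.

In the same region $\epsilon e^{-z}\le\epsilon e^{\pi_2r}\bar p\le L^{-2}\bar p$. So $\mathcal P(\bar p-p)\ge0$ for large $L$. Initially $p=0$. On the edge $z=-\pi_2r$, Lemma 3 gives $p\le1=\bar p$. The maximum principle proves Eq. (17) up to and including $\tau_1$.

The function $(1+e^z)\bar p$ is convex in $z$. At $z=-K$ it is at most $CL^{-2\nu}<1$. At $z=\pi_1r$ it equals

$$(1+e^{-\pi_1r})\,e^{-\pi_2r/(2L)}\le(1+L^{-2})\,e^{-(\ln L)/L}<1.$$

Thus $w_1\ge1-y-\bar p>0$ on $[-K,\pi_1r]$ at time $\tau_1$. Together with Lemma 3 and the mirror image, this gives both sign conditions at $\tau_1$.

The conditions hold at $\tau=0$, and by Lemma 3 they can fail only in a compact range of $z$. By continuity, a failure would have a first time, which we have just excluded. ∎

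*Proof of Theorem 2(b).* Inside the interval $[-\pi_2r,\pi_1r]$ both rates equal $\epsilon$, so $b=\gamma+O(L^{-2})$. In forward time, the upper edge moves outwards at speed at least $\pi_1$ and the lower edge at speed at least $\pi_2$. Since $-\pi_2<\gamma<\pi_1$, the process started at $z=0$ reaches an edge with probability at most $2e^{-c\,r(T)}$. This is at most $1/L$ when $T\le T^*-C\ln L$ with $C$ large. ∎

### S5. The cascade of guarantees

We begin with three estimates, each of which also holds in mirror image.

First, the drift of $y$ is at least $-(A+2)y$. Hence $\mathbb Ey_t\le e^{(A+2)\tau}\mathbb Ey_\tau$ for $t\le\tau$. Equation (13) gives $f_2\le\mathbb E[2\int_0^\tau y_t\,dt-y_\tau]$. So there is a constant $c_0\in(0,1]$ with

$$f_i(\tau,z)<0\qquad\text{for }\tau\le2c_0. \tag{18}$$

Second, Eq. (7) with $d=c_0$ gives

$$f_i(\tau,z)\ge-L-C(1+\tau)\qquad\text{for }\tau\ge c_0. \tag{19}$$

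Third, let $\phi_i=f_i-\ln y_i$ and $\tilde b=\gamma-\epsilon(1+e^z)$. By Eq. (14), $-a_1w_1\ge-\epsilon w_1$. Where $w_1<0$ we have $a_2=\epsilon$, so Lemma 3 gives $a_2(1+e^{-z})w_1\ge-C\epsilon$ everywhere. Also

$$(\ln y)''+\tilde b\,(\ln y)'+\ell-g_1=-\epsilon.$$

Therefore $\partial_\tau\phi_1\ge\phi_1''+\tilde b\phi_1'-C\epsilon$. If $\tilde z$ is the diffusion with drift $\tilde b$ started at $z$, then

$$\phi_1(\tau+s,z)\ge\mathbb E\,\phi_1(\tau,\tilde z_s)-C\epsilon s,\qquad\tilde z_s\le z+\gamma s+\sqrt2\,\mathcal W_s. \tag{20}$$

In particular $\phi_i\ge-C\epsilon\tau$.

The next lemma says that if a rich agent expects enough of a surplus, then her partner has a guarantee.

**Lemma 6.** *Let $\beta\ge0$ and $\bar\tau\le3L$. If $f_2(\bar\tau,-\beta)\ge L^3e^{-\beta}$, then for some $\tau\le\bar\tau$ we have $f_1(\tau,z)\ge-\beta-1$ for all $z$.*

*Proof.* Put $\psi(\tau)=f_2(\tau,-\beta)$ and $\delta=L^2e^{-\beta}/3$. Choose $\tau$ to maximize $\psi(\tau)-\delta\tau$ on $[0,\bar\tau]$. The maximum is nonnegative, so $\tau>2c_0$ by Eq. (18).

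Start at $(\tau,z)$ with $z\le-\beta$. Let $\theta$ be the hitting time of $-\beta$, capped at $\tau$. Then

$$f_2(\tau-\theta,z_\theta)\le\psi(\tau)-\delta\theta.$$

If the level is hit, this follows from the choice of $\tau$. Otherwise it follows from $f_2(0,\cdot)\le0$. Equation (13) and Lemma 3 now give

$$\psi(\tau)-Ce^{-\beta}\ \le\ f_2(\tau,z)\ \le\ \psi(\tau)-(\delta-2e^{-\beta})\,\mathbb E\theta.$$

Hence $\mathbb E\theta\le C/L^2$, uniformly in $z$.

Apply Eq. (13) to $f_1$, stopping at $\min(\theta,c_0)$. If $\theta<c_0$, the stopped value is at least $-\beta-\ln2-C\epsilon L$, because $\phi_1\ge-C\epsilon\tau$. The remaining event has probability at most $C/L^2$, and on it the stopped value is at least $-CL$, by Eq. (19). Thus

$$f_1(\tau,z)\ge-\beta-\ln2-C/L\ge-\beta-1.$$

For $z\ge-\beta$, the conclusion follows directly from $\phi_1\ge-C\epsilon\tau$. ∎

For $\{i,j\}=\{1,2\}$ and a number $r\ge0$, let $t_i(r)$ be the smallest $\tau$ at which $f_i(\tau,z)\ge-\pi_jr-1$ for all $z$. It is nonincreasing in $r$. Put $C_0=4/(\pi_1\pi_2)$.

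**Lemma 7.** *Suppose $\frac{\pi_i}{1+\pi_i}\,r+C_0\ln L\le\hat r\le L$. Then*

$$t_j(\hat r)\le t_i(r)+\pi_jr+\pi_i\hat r+2,$$

*provided that the right side is at most $3L$.*

*Proof.* By symmetry take $i=1$. Put $\beta=\pi_2r$, $\hat\beta=\pi_1\hat r$ and $s=\beta+\hat\beta+2$. Since $1-\pi_1^2=\pi_2(1+\pi_1)$, the hypothesis implies

$$\hat\beta\ge\pi_1^2(\beta+\hat\beta)+4\ln L.$$

At $\tau=t_1(r)$ we have $\phi_1\ge1$ on $z\le-\beta-2$, and $\phi_1\ge-C\epsilon L$ elsewhere. By Eq. (20) and the Gaussian tail bound,

$$\phi_1(\tau+s,\hat\beta)+C\epsilon L\ \ge\ \mathbb P\big(\sqrt2\,\mathcal W_s\le-2\pi_1s\big)\ \ge\ c\,s^{-1/2}e^{-\pi_1^2s}\ \ge\ c\,L^{7/2}e^{-\hat\beta}.$$

We have $\epsilon\le e^{-\hat\beta}$ and $\ln y(\hat\beta)\ge-e^{-\hat\beta}$. So $f_1(\tau+s,\hat\beta)\ge L^3e^{-\hat\beta}$ for large $L$. The mirror image of Lemma 6 finishes the proof. ∎

From here on, label the agents so that $\gamma\ge0$.

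**Lemma 8.** *There is a time $\tau_c$ with $|\tau_c-T^*|\le C(\ln L)^2$ such that, for both agents,*

$$\sup_z|f_i(\tau_c,z)|\le C\ln L,\qquad\sup_{\tau\le\tau_c}|f_i(\tau,0)|\le C\ln L. \tag{21}$$

*Proof.* By Eq. (19), $t_2(r_0)\le c_0$ for $r_0=T^*+C$. Apply Lemma 7 with $i=2,1,2,\dots$ and

$$r_{n+1}=\frac{\pi_i}{1+\pi_i}\,r_n+C_0\ln L.$$

The time used by one step is

$$\pi_jr_n+\pi_ir_{n+1}+2=r_n-r_{n+1}+O(\ln L).$$

Since $r_n\le2^{-n}r_0+2C_0\ln L$, we have $r_n\le r_*:=3C_0\ln L$ after $O(\ln L)$ steps. The times telescope, giving

$$\tau_0:=\min_it_i(r_*)\le T^*+C(\ln L)^2.$$

The side conditions of Lemma 7 hold throughout, because $T^*\le2L$ and $r_n\le2L/3+O(\ln L)$ for $n\ge1$. One more application, with $r=\hat r=r_*$, gives

$$\tau_c:=\max_it_i(r_*)\le\tau_0+r_*+2.$$

We next bound $f_i$ from above for $\tau<\tau_0$. With $\beta=\pi_2r_*\ge12\ln L$, Lemma 6 gives $f_2(\tau,-\beta)<L^3e^{-\beta}\le1$. Lemma 3 then gives $f_2\le C$ for $z\ge-\beta$. For $z<-\beta$, Eq. (13) stopped at $-\beta$ gives $f_2\le1+6Le^{-\beta}$. The mirror image bounds $f_1$.

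By Eq. (13), $\sup_zf_i$ increases, and $\inf_zf_i$ decreases, at rate at most $C$. Since $\tau_c-\tau_0\le C\ln L$, we get $f_i\le C\ln L$ up to time $\tau_c$, and $f_i(\tau_c,\cdot)\ge-C\ln L$. Together with $\phi_i\ge-C\epsilon\tau$, this proves Eq. (21).

It remains to bound $\tau_c$ from below. If $\tau_c>\tau_-$, we are done. Otherwise, integrating Eq. (17) over $[-\pi_2r(\tau_c),0]$ gives

$$C\ln L\ \ge\ \operatorname{osc}f_1(\tau_c,\cdot)\ \ge\ \pi_2r(\tau_c)/2-1/\nu.$$

Hence $\tau_c\ge T^*-C\ln L$. ∎

### S6. Growth before the endgame

Let $H(\tau)=\operatorname{osc}D(\tau,\cdot)=\int D'\,dz$. By the martingale property, $\sup D$ is nonincreasing and $\inf D$ is nondecreasing in $\tau$. Lemma 3 gives $|w_i|\le D'+Ce^{-|z|}$. With Eq. (21), we obtain for all $\tau\ge\tau_c$

$$D=\gamma\tau_c+O(\ln L),\qquad H\le C\ln L,\qquad\operatorname{osc}f_i\le H+C. \tag{22}$$

Define $J(\tau)=\int f_1\rho^*dz+(g_1-\lambda)\tau$.

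**Lemma 9.** *For $\tau\ge\tau_c$ and $s\ge0$, we have $J(\tau+s)\ge J(\tau)-CH(\tau)\sqrt{1+s}$.*

*Proof.* The density $\rho^*$ decays doubly exponentially, so integration by parts gives

$$\frac{dJ}{d\tau}=\int(b-b^*)\,w_1\rho^*\,dz.$$

The contribution of agent 1's rate is nonnegative, by Eq. (14). That of agent 2 is $(a_2-a_2^*)(1+e^{-z})(w_2+D')$, where $a_2^*$ is the planner's rate. Here $(a_2-a_2^*)w_2\ge0$, and $a_2\ge a_2^*$ for $z>k^*$. Hence

$$\frac{dJ}{d\tau}\ge-C\int_{-\infty}^Ke^zD'\,dz. \tag{23}$$

By Lemma 3 and $\gamma\ge0$, we have $b\ge0$ for $z\le-K$. Thus $b\ge-A_1e^z$ for all $z\le K$, where $A_1=A(1+e^K)$. Let $h=0$ for $z>K$, and otherwise

$$h(z)=\Big(e^{A_1(e^K-e^z)}-1\Big)\Big(1-\frac{K-z}{\sqrt{1+s}}\Big)_+.$$

This function is Lipschitz with compact support, and $\int h\le C\sqrt{1+s}$. For $z\le K$ it satisfies $bh-h'\ge A_1e^z-C/\sqrt{1+s}$. Since $\partial_\tau D=D''+bD'$,

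$$\frac d{d\tau}\int Dh\,dz=\int(bh-h')D'\,dz\ \ge\ A_1\int_{-\infty}^Ke^zD'\,dz-\frac{CH}{\sqrt{1+s}}.$$

Over $[\tau,\tau+s]$, the integral $\int Dh$ changes by at most $H(\tau)\int h$. So the time integral of $\int_{-\infty}^Ke^zD'\,dz$ is at most $CH(\tau)\sqrt{1+s}$. Insert this in Eq. (23). ∎

**Lemma 10.** *There is a constant $C_2$ such that, with $s=C_2(\ln L)^2$, we have $H(\tau+s+2)\le(1-c)H(\tau)$ for $\tau\ge\tau_c$.*

*Proof.* Run the equilibrium for a time $s$ from any state at time-to-go $\tau+s+2$. Equation (13), Lemma 9 and Eq. (22) give

$$\mathbb E\int_0^s\ell\,dt\ge\lambda s-C\sqrt s\,\ln L.$$

For every sufficiently large constant $k$, Lemma 4 then yields

$$\mathbb E\int_0^s(A-a_1)\mathbf 1_{z\ge k}\,dt\le Cs/\sqrt{C_2}.$$

The bounded process $-(1-y)^{1/2}$ has drift at most $C-\frac12a_1y(1-y)^{-1/2}$. Hence

$$\mathbb E\int_0^sa_1\mathbf 1_{z\ge k}\,dt\le Cs\,e^{-k/2}.$$

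The same two bounds hold for $a_2$ on $z\le-k$. Fix $C_2$ and $k$ so large that the expected fraction of time outside $[-k,k]$ is at most $1/4$.

For any two starting states, there is then a common time at which each process lies in $[-k,k]$ with probability at least $1/2$. Its time-to-go is at least $\tau+2$. Rescale $D$ so that its infimum and supremum at $\tau$ are $0$ and $1$. By (F2), at the common time either $D\ge c$ throughout $[-k,k]$ or $D\le1-c$ there. The values of $D$ at the two starting states therefore differ by at most $1-c/2$. ∎

*Proof of Theorem 2(a).* Recall that $U_i=\ln2+g_iT+f_i(T,0)$. If $T\le\tau_c$, Eq. (21) gives $U_i=g_iT+O(\ln L)$.

If $T>\tau_c$, apply Lemma 9 on consecutive intervals of length $C_2(\ln L)^2+2$, the last one possibly shorter. By Lemma 10 the errors decrease geometrically, so

$$J(T)\ge J(\tau_c)-C(\ln L)^2.$$

With Eqs. (21) and (22), this gives

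$$U_1\ge g_1\tau_c+\lambda(T-\tau_c)-C(\ln L)^2.$$

Equations (13), (16) and (21) give the matching bound $U_1\le g_1\tau_c+\lambda(T-\tau_c)+C\ln L$. By Eq. (22), $U_2=U_1-\gamma\tau_c+O(\ln L)$.

In all cases, therefore,

$$U_i=g_i\min(T,\tau_c)+\lambda(T-\tau_c)_++O\big((\ln L)^2\big).$$

By Lemma 8, replacing $\tau_c$ with $T^*$ changes the right side by $O((\ln L)^2)$. This proves Eq. (5). ∎
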